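# Exact tests with oracle power for fixed-margin matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary matrices are routinely tested for structure by comparison with the uniform distribution on matrices with the same row and column sums. Such tests are exact, but it has long been suspected that fixing the margins discards the signal. We show that for large matrices it need not. We give a margin-preserving permutation test that is exact at every size and needs no sampler for the uniform distribution, and we compute its limiting power against latent-trait alternatives. Against two competing guilds, and against general traits under a second-moment condition, it comes arbitrarily close to the likelihood ratio test that knows every nuisance parameter. The matrix may be sparse and its margins very unequal. In contrast, on dense matrices with unequal margins, the standard Roberts–Stone test has limiting power equal to its size throughout the region below the detection threshold.

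## 1. A motivating example

A classical co-occurrence table records which of 13 species of finch live on which of 17 Galápagos islands. To decide whether the species interact, one follows Connor and Simberloff (1979) and compares the table with a uniformly random binary matrix having the same margins. Let $s_{il}$ be the number of islands shared by species $i$ and $l$, and let $\bar s$ be its average over pairs. Miller and Harrison (2013) used their exact sampler to estimate the $p$-value of $\sum_{i<l}|s_{il}-\bar s|^c$; see Table 1. The case $c=2$ is the standard test of Roberts and Stone (1990).

*Table 1. Estimated $p$-values for the finch data [Miller and Harrison (2013)].*

| $c$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|
| $p$-value | 0.162 | 0.0113 | 0.00044 | 0.00016 |

Exact sampling settles the calibration of these numbers, but it leaves two questions. First, the $p$-values span three orders of magnitude, so which statistic should be used? Second, can any statistic do well? The margins were themselves shaped by whatever interactions took place, and Diamond and Gilpin (1982) objected that fixing them hides competition inside the null model.

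We answer both questions for large matrices. The margins can be fixed at no cost in power. However, when species differ in prevalence and habitats differ in richness, the statistics in Table 1 with $c>1$ fail to use the available information.

## 2. Overview

Let $\mathbf A=(a_{ij})$ be an $m\times n$ binary matrix with margins $(\mathbf p,\mathbf q)$, and let $\Omega(\mathbf p,\mathbf q)$ be the set of binary matrices with these margins. The null model $\mathbb P_0$ is the Rasch model. Its entries are independent, with
$$\mathbb P_0(a_{ij}=1)=P_{ij}=\psi(\alpha_i+\beta_j),\qquad \psi(t)=1/(1+e^{-t}).$$
Given its margins, $\mathbf A$ is then uniform on $\Omega(\mathbf p,\mathbf q)$, whatever the nuisance parameters $\alpha_i,\beta_j$ may be. Put
$$w_{ij}=a_{ij}-P_{ij},\qquad v_{ij}=P_{ij}(1-P_{ij}),\qquad \mathbf V=(v_{ij}).$$
Write $\|\mathbf V\|$ for the operator norm and $\nu=\|\mathbf V\|_F$ for the Frobenius norm.

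Under the alternative $\mathbb P_\theta$, the species carry unobserved i.i.d. traits $x_i$, and the habitats independently carry i.i.d. traits $y_j$. Given the traits, the entries are independent, with
$$\mathbb P_\theta(a_{ij}=1\mid x,y)=P_{ij}+\theta v_{ij}\,\xi(x_i,y_j),\qquad 0<\theta\le1 .$$
To first order, this adds $\theta\xi(x_i,y_j)$ to the log odds. The kernel $\xi$ is any fixed measurable function with $|\xi|\le1$ that is not almost surely zero and has mean zero in each argument when the other is held fixed.

The basic example is the *two-guild model*, in which $x_i,y_j$ are uniform signs and $\xi(x,y)=xy$. Species in the same guild then tend to occur together, and species in different guilds avoid each other.

All limits are taken along a sequence of such models satisfying
$$\zeta:=\frac{1+\sum_i\max_jv_{ij}+\sum_j\max_iv_{ij}^2}{\nu^2}\to0,\qquad \nu=O(\|\mathbf V\|),\qquad \theta^2\|\mathbf V\|=O(1).\tag{A}$$

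The third condition places $\theta$ at the scale where detection becomes possible. The second holds if the $\alpha_i$ or the $\beta_j$ have bounded range. It also holds if the $P_{ij}$ are bounded away from one, however unequal they are. In each case $\mathbf V$ is entrywise comparable to a matrix of rank one.

When the $P_{ij}$ are of one order of magnitude and bounded away from one, $\zeta\to0$ says that three quantities diverge: $m$, the expected row sum, and the product of the expected row and column sums. In particular, the expected column sums may stay bounded.

The *oracle* is the most powerful test of $\mathbb P_0$ against $\mathbb P_\theta$. It knows all $m+n$ nuisance parameters. We construct a test that uses none of them and is valid for every pair of margins, and we prove the following.

- Its limiting power has an explicit formula, for every kernel and throughout (A) (Theorem 3.3).
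- It matches the oracle under a second-moment condition (Theorem 3.4). For two guilds it does so throughout (A) (Corollary 4.1).
- The usual co-occurrence tests can have no power where this test has power close to one (Theorem 4.2 and the Appendix).

The power statements are asymptotic, and we draw no conclusion about a table as small as that of the finches. For general kernels there may be an intermediate range of $\theta$ in which we know the power of our test but not that of the oracle.

Section 3 describes the test and states the main results, and Section 4 applies them. Sections 5–7 contain the proofs.

### 2.1. Previous work

Much of the theory of fixed-margin matrices concerns computation. Miller and Harrison (2013) count and sample exactly, in polynomial time for bounded column sums. Liu and Meng (2026) prove that counting is #P-complete in general, and report an independent proof by Panova. Fu, Qin and Wang (2026) prove that the swap chain mixes in polynomial time for all margins. Besag and Clifford (1989) obtain valid $p$-values from a chain that has not mixed. These results do not address power. Pelican and Graham (2020) derive a locally best conditional test for a parametric interaction in networks, which is a comparison among conditional tests.

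Signed cycle counts appear in the expansion of Aizenman, Lebowitz and Ruelle (1987), in the orthogonal decompositions of Janson (1994), and as test statistics in Bubeck, Ding, Eldan and Rácz (2016). Following Mossel, Neeman and Sly (2015) and Banerjee (2018), Banerjee and Ma (2017) attain the optimal limiting power for an Erdős–Rényi null, which has one nuisance parameter. Gaussian analogues are due to Onatski, Moreira and Hallin (2013) and El Alaoui and Jordan (2018). Guionnet, Ko, Krzakala and Zdeborová (2022) study estimation with a known variance profile. Our expansion of the likelihood ratio follows this line of work.

For unknown heterogeneous degrees, the closest work is that of Jin, Ke and Luo (2021). Their tests are calibrated asymptotically and are consistent when the signal-to-noise ratio diverges. They also observe that uncentered cycle counts have excessive variance. Theorem 4.2 shows that fixing the margins does not cure this.

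Our shuffle uses the symmetry among columns of equal sum that drives the recursion of Miller and Harrison. Grouping by total score is classical for the Rasch model [Andersen (1973)]. On two rows, the shuffle is the trade of Verhelst (2008) and Strona et al. (2014). The centering used below is a blockwise form of the $U$-centering of Székely and Rizzo (2014). To our knowledge, no exact fixed-margin test was previously known to attain the oracle's power.

## 3. Main results

### 3.1. Idea of the test

Take a *strip* of $k$ rows, and group its columns into *blocks* according to their sums within the strip, as in Table 2. Permuting the sub-columns inside a block changes no row sum and no column sum of the full matrix.

*Table 2. A strip of three rows, with four blocks.*

| sum 0 | sum 1 | sum 2 | sum 3 |
|---|---|---|---|
| 0 | 1 0 0 1 | 1 0 1 | 1 |
| 0 | 0 1 0 0 | 1 1 0 | 1 |
| 0 | 0 0 1 0 | 0 1 1 | 1 |

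Now cut the matrix into strips and shuffle them independently. This reaches only a small part of $\Omega(\mathbf p,\mathbf q)$. Nevertheless, it destroys almost all association between species in different strips, since fixing the sum of a sub-column costs only one of its $k$ degrees of freedom. For this count to be meaningful, the rows in a strip should have similar prevalence. We arrange this by setting aside a few columns and using them to sort the rows.

### 3.2. Algorithm, statistics and power

**Algorithm 3.1 (Strip test).**
Input: $\mathbf A$, positive integers $k$ and $B$, and a statistic $T$, which may depend on the labels drawn in step 1.
Output: a $p$-value.

1. Give every row and every column an independent uniform label in $\{1,\dots,k\}$. The columns with label 1 are the *pilot* columns.
2. For each label, sort the rows with that label by their number of ones in the pilot columns, breaking ties by index. Cut the list into strips of $k$ consecutive rows. The last strip may be shorter.
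3. In each strip, group the non-pilot columns into blocks by their sums within the strip.
4. Independently for $b=1,\dots,B$, form $\mathbf A^b$ by permuting the sub-columns of $\mathbf A$ uniformly and independently within every block of every strip.
5. Return $(1+\#\{b:T(\mathbf A^b)\ge T(\mathbf A)\})/(1+B)$.

We fix a level $\gamma\in(0,1)$ and reject when the output is at most $\gamma$. Let $\Phi$ be the standard normal distribution function, and let $z_\gamma=\Phi^{-1}(1-\gamma)$.

**Proposition 3.2 (Exactness).** *For all feasible margins and all $k,B,T$, if $\mathbf A$ is uniform on $\Omega(\mathbf p,\mathbf q)$, then the test rejects with probability at most $\gamma$.*

*Proof.* A shuffle preserves the margins, the pilot entries, the strips and the blocks. For given labels, the shuffles therefore partition $\Omega(\mathbf p,\mathbf q)$ into orbits. Given the orbit of $\mathbf A$, the matrices $\mathbf A,\mathbf A^1,\dots,\mathbf A^B$ are i.i.d. uniform on it. ∎

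Let $\mathcal G$ be the $\sigma$-field generated by the labels and the orbit of $\mathbf A$. The margins are $\mathcal G$-measurable.

We next define the statistics. For a strip $I$ with submatrix $\mathbf A_I$, consider the symmetric $n\times n$ matrices $H$ that vanish on the diagonal and at pilot indices, and satisfy
$$\sum_{j'\in\mathcal B}H(j,j')=0\quad\text{for every $j$ and every block $\mathcal B$ of $I$.}\tag{3.1}$$
Let $H_I$ be the orthogonal projection of $\mathbf A_I^{\mathrm T}\mathbf A_I$ onto this space. For $\ell\ge2$, put
$$T_\ell=\frac1{2\ell}\sum_{\substack{I_1,\dots,I_\ell\\ \text{distinct}}}\ \sum_{\substack{j_1,\dots,j_\ell\\ \text{distinct}}}H_{I_1}(j_1,j_2)H_{I_2}(j_2,j_3)\cdots H_{I_\ell}(j_\ell,j_1).$$
No parameter is estimated. A shuffle takes $O(mn)$ operations, and each fixed $T_\ell$ can be evaluated in polynomial time. For example, $4T_2=\|\sum_IH_I\|_F^2-\sum_I\|H_I\|_F^2$.

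Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\xi$, so that $\sum_r\lambda_r^2\le1$. Define
$$\tau_\ell=\sum_r\lambda_r^{2\ell},\qquad \sigma_\ell^2=\frac{\operatorname{tr}(\mathbf V\mathbf V^{\mathrm T})^\ell}{2\ell},\qquad \mu_\ell=\theta^{2\ell}\tau_\ell\sigma_\ell,\qquad \delta_d^2=\sum_{\ell=2}^d\mu_\ell^2 ,$$
where $d=\infty$ is allowed. With $\kappa=\theta^2\lambda_1^2\|\mathbf V\|$, we have
$$\frac{\kappa^{2\ell}}{2\ell}\le\mu_\ell^2\le\theta^4\nu^2\kappa^{2\ell-2}.\tag{3.2}$$
From now on we assume (A), and we take $k\to\infty$, $k^2\zeta\to0$ and $B\to\infty$.

**Theorem 3.3 (Power).** *Fix $d\ge2$. Under $\mathbb P_\theta$:*

1. *$(T_\ell/\sigma_\ell-\mu_\ell)_{2\le\ell\le d}$ converges in distribution to a standard normal vector;*
2. *the shuffle distribution of $(T_\ell/\sigma_\ell)_{2\le\ell\le d}$ converges weakly, in probability, to the standard normal distribution.*

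*Consequently, the strip test with statistic $T_\ell$ has power $\Phi(\mu_\ell-z_\gamma)+o(1)$. With statistic $S_d=\sum_{\ell=2}^d\theta^{2\ell}\tau_\ell T_\ell$, it has power $\Phi(\delta_d-z_\gamma)+o(1)$.*

By (3.2), if $\liminf\kappa\ge1$, then the limiting power of $S_d$ tends to one as $d\to\infty$. If $\liminf\kappa>1$, a single $T_\ell$ with $\ell$ large is enough, and this requires no knowledge of $\theta$ or $\xi$.

Let $L_\theta=d\mathbb P_\theta/d\mathbb P_0$.

**Theorem 3.4 (Optimality).** *Suppose that $\mathbb E_0L_{\theta/\rho}^2\le K$ eventually, for some constants $\rho\in(0,1)$ and $K$. This holds for every kernel if $\limsup\theta^2\|\mathbf V\|<1/4$. Then:*

1. *Every test of level $\gamma$ under $\mathbb P_0$ has power at most $\Phi(\delta_\infty-z_\gamma)+o(1)$. Moreover, $\delta_\infty^2-\delta_d^2\le\rho^{4d}\log K+o(1)$.*
2. *$\mathbb E_0[L_\theta\mid\mathcal G]\to1$ in $L^2(\mathbb P_0)$. In particular, the total variation distance between the laws of the margins under $\mathbb P_0$ and $\mathbb P_\theta$ tends to zero.*
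3. *The power formulas of Theorem 3.3 also hold if the shuffles are replaced by uniform draws from $\Omega(\mathbf p,\mathbf q)$, keeping the labels and recomputing the strips for each draw.*

## 4. Applications

### 4.1. Two guilds

For two guilds, the two theorems cover the whole range of (A).

**Corollary 4.1 (Conditioning is free).** *In the two-guild model,*
$$\lim_{d\to\infty}\ \limsup\ \big(\text{power of the oracle}-\text{power of the strip test with }S_d\big)=0 .$$
*If $\liminf\theta^2\|\mathbf V\|\ge1$, the oracle's power tends to one. If $\limsup\theta^2\|\mathbf V\|<1$, it is $\Phi(\delta_\infty-z_\gamma)+o(1)$, where*
$$\delta_\infty^2=-\tfrac12\log\det(\mathbf I-\theta^4\mathbf V\mathbf V^{\mathrm T})-\tfrac12\theta^4\nu^2=O(1).$$

Some condition such as $\zeta\to0$ is needed. Take $m=2$, all $\alpha_i=\beta_j=0$, and $\theta^4n$ constant. The columns are exchangeable under $\mathbb P_\theta$, and any two members of $\Omega(\mathbf p,\mathbf q)$ differ by a permutation of columns. Thus $\mathbf A$ is conditionally uniform under the alternative as well, and every fixed-margin test is powerless. Yet $|\sum_jw_{1j}w_{2j}|$ gives the oracle nontrivial power. In this case the objection of Diamond and Gilpin is correct.

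### 4.2. Co-occurrence statistics

Suppose now that
$$\begin{gathered}m,n\to\infty,\quad\text{the $\alpha_i$ and $\beta_j$ are uniformly bounded,}\\ \text{and both have empirical variances bounded away from zero.}\end{gathered}\tag{B}$$
Then $\zeta\asymp1/m+1/n$ and $\nu\asymp\|\mathbf V\|\asymp\sqrt{mn}$. A *fixed-margin test based on $F$* rejects when $F$ lies outside an interval determined by the margins, with any rule at the endpoints.

**Theorem 4.2 (No power).** *Assume (B) and the hypothesis of Theorem 3.4. Let $F$ be either*

1. *$\sum_{i<l}f((s_{il}-\bar s)/n)$, for a fixed strictly convex $f\in C^1[-1,1]$; or*
2. *the checkerboard score $\sum_{i<l}(p_i-s_{il})(p_l-s_{il})$ of Stone and Roberts (1990), provided that $\limsup\max_{i,j}P_{ij}<1/2$.*

*For every fixed-margin test based on $F$, power minus size tends to zero.*

Case 1 includes $\sum_{i<l}|s_{il}-\bar s|^c$ for every $c>1$. For two guilds, the theorem applies whenever $\limsup\theta^2\|\mathbf V\|<1$. Letting $\theta^2\|\mathbf V\|\uparrow1$ and $d\to\infty$ slowly gives alternatives against which the strip test has power tending to one, while the Roberts–Stone test has power tending to its size.

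## 5. The information in a strip

In this section, expectations are under $\mathbb P_0$ and $C$ denotes absolute constants. Let $v=\psi'$. The logarithms of $\psi$, $1-\psi$ and $v$ are 1-Lipschitz, and $e^{-|t|}/4\le v(t)\le e^{-|t|}$. Summing a geometric series shows that if a finite set of reals has at most $b$ points in any interval of length one, then
$$\sum_tv(t)^c\le Cb\max_tv(t)^c\qquad(c=1,2),\tag{5.1}$$
where $t$ ranges over the set. Also, if $N$ is a sum of independent indicators with means $\pi_a$, then
$$\mathbb E\frac1{1+N}=\int_0^1\prod_a(1-\pi_at)\,dt\le\frac1{\mathbb EN}.\tag{5.2}$$

Condition on the labels and the pilot entries. This fixes the strips and leaves the other entries independent. A *pair* $e=\{j,j'\}$ is a set of two non-pilot columns. We regard $H_I$ as a vector indexed by pairs and compare it with its oracle counterpart
$$H_I^\circ(e)=\sum_{i\in I}w_{ij}w_{ij'} .$$
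The coordinates of $H_I^\circ$ are uncorrelated, with variances $D_I(e)=\sum_{i\in I}v_{ij}v_{ij'}$.

For $i\in I$ and a non-pilot column $j$, put
$$\Lambda_i=\sum_{l\in I\setminus\{i\}}e^{-|\alpha_i-\alpha_l|},\qquad \Lambda_j'=\big(\#\{\text{non-pilot }j'':|\beta_{j''}-\beta_j|\le1/k\}-2\big)_+,$$
$$\eta_{ij}=\min\Big(1,\frac1{\Lambda_i}\Big)+\min\Big(1,\frac k{\Lambda_j'v_{ij}}\Big).$$
Set $\eta_{ij}=0$ for pilot columns.

**Lemma 5.1 (Projection).** *Conditionally on the labels and pilot entries:*

1. *given $\mathcal G$, the $H_I$ are independent with mean zero;*
2. *$\operatorname{Cov}(H_I)\preceq\operatorname{diag}(D_I)$;*
3. *$\mathbb E(H_I(e)-H_I^\circ(e))^2\le\sum_{i\in I}v_{ij}v_{ij'}(\eta_{ij}+\eta_{ij'})$ for $e=\{j,j'\}$.*

*Proof.* Fix $I$. The *type* of a pair records the blocks containing its two columns. Each constraint in (3.1) involves pairs of a single type. Hence the projection $\Pi$ defining $H_I$ acts separately on each type, and it annihilates vectors that are constant on types. The shuffle average of the off-diagonal part of $\mathbf A_I^{\mathrm T}\mathbf A_I$ is such a vector. Since strips are shuffled independently, (1) follows.

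Let $\mathbf a_j\in\{0,1\}^I$ be the $j$th sub-column, and let $t_j$ be its sum. Given $t_j=t$, its law is proportional to $\exp(\sum_i\alpha_ia_{ij})$, which does not depend on $j$. Let $\mathbf m_t$ and $\Sigma_t$ be the mean and covariance of this law, and put
$$\mathbf z_j=\mathbf a_j-\mathbf m_{t_j},\qquad Q(e)=\langle\mathbf z_j,\mathbf z_{j'}\rangle .$$
By (3.1), $\Pi$ annihilates the difference $\langle\mathbf a_j,\mathbf a_{j'}\rangle-Q(e)$. Thus $H_I=\Pi Q$.

Given $\mathbf t=(t_j)$, the $\mathbf z_j$ are independent and centered. The $Q(e)$ are therefore uncorrelated, with variances $\chi(e)=\operatorname{tr}(\Sigma_{t_j}\Sigma_{t_{j'}})$. As $\chi$ is constant on types,
$$\operatorname{Cov}(H_I\mid\mathbf t)=\Pi\operatorname{diag}(\chi)\preceq\operatorname{diag}(\chi).$$
By the law of total variance, $\mathbb E\Sigma_{t_j}=\operatorname{diag}(v_{ij})_{i\in I}-C_j$, where $C_j=\operatorname{Cov}(\mathbf m_{t_j})\succeq0$. It follows that
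$$0\le D_I(e)-\mathbb E\chi(e)\le\sum_{i\in I}\big(C_j(i,i)v_{ij'}+v_{ij}C_{j'}(i,i)\big).\tag{5.3}$$
The first inequality proves (2).

Given $\mathbf t$, the variable $H_I^\circ(e)-Q(e)$ is an affine function of $(\mathbf z_j,\mathbf z_{j'})$, so it is orthogonal to every $Q(e')$. Hence $\mathbb E[H_I(e)H_I^\circ(e)\mid\mathbf t]=\Pi_{ee}\chi(e)=\mathbb E[H_I(e)^2\mid\mathbf t]$, and
$$\mathbb E(H_I(e)-H_I^\circ(e))^2=\big(D_I(e)-\mathbb E\chi(e)\big)+\mathbb E\big[(1-\Pi_{ee})\chi(e)\big].\tag{5.4}$$

For the first term of (5.4), we bound $C_j(i,i)=\operatorname{Var}\mathbb E[a_{ij}\mid t_j]$. Each $a_{lj}$ with $l\in I\setminus\{i\}$ can be generated as a mixture that, with probability $e^{-|\alpha_i-\alpha_l|}$, is an independent copy of $a_{ij}$. Reveal $t_j$, which entries are copies, and the values of the non-copies in rows other than $i$. If there are $N$ copies, the conditional mean of $a_{ij}$ is then the average of $N+1$ i.i.d. variables. By (5.2),
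$$C_j(i,i)\le v_{ij}\,\mathbb E\frac1{1+N}\le v_{ij}\min(1,1/\Lambda_i).$$

For the second term, let $n_j$ be one plus the number of non-pilot columns outside $e$ with sum $t_j$, and define $n_{j'}$ likewise. By symmetry, $1-\Pi_{ee}$ is the rank of the constraints on the type of $e$, divided by the number of pairs of that type. Whether or not $j$ and $j'$ share a block, this is at most $1/n_j+1/n_{j'}$. Since $(t_j,n_j)$ is independent of column $j'$,
$$\mathbb E[\chi(e)/n_j]\le\sum_{i\in I}v_{ij'}\,\mathbb E[\Sigma_{t_j}(i,i)/n_j].$$
The last expectation is at most $v_{ij}$. Moreover, $\log\mathbb P(t_j=t)$ is a $k$-Lipschitz function of $\beta_j$. So (5.2) gives
$$\mathbb P(t_j=t)\,\mathbb E[1/n_j\mid t_j=t]\le 3/\Lambda_j' .$$
Now $\Sigma_t(i,i)\le1/4$, and $\Sigma_t=0$ unless $1\le t\le k-1$. The same expectation is therefore at most $k/\Lambda_j'$. Substituting these bounds and their counterparts for $j'$ into (5.3) and (5.4) proves (3). ∎

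**Lemma 5.2 (Loss).** *For $k\ge61$, averaging over the labels and pilot entries,*
$$\mathbb E\sum_{i,j}v_{ij}^2\eta_{ij}\le C(1/k+k^2\zeta)\,\nu^2 .$$

*Proof.* We treat the two terms of $\eta_{ij}$ separately.

*Columns.* Fix $i$, and divide the line into intervals of length $1/k$. Suppose an interval contains $\beta_j$ for $N\geq1$ non-pilot columns. Each of them has $\Lambda_j'\ge N-2$. Hence the sum of $v_{ij}\min(v_{ij},k/\Lambda_j')$ over these columns is at most $3k$ times their largest $v_{ij}$. By (5.1), the sum over all intervals is at most $Ck^2\max_jv_{ij}$. Summing over $i$ gives at most $Ck^2\zeta\nu^2$.

*Rows.* Put $g(t)=\sum_jv(t+\beta_j)^2$. Then $\sum_ig(\alpha_i)=\nu^2$ and $g(t)\le e^{2|t-t'|}g(t')$. We must bound the mean of $\sum_ig(\alpha_i)\min(1,1/\Lambda_i)$.

For an integer $t$, let $R_t=\{i:t\le\alpha_i<t+1\}$. We consider only those $t$ with $R_t\ne\emptyset$. Choosing one row from each $R_t$ and applying (5.1) gives
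$$\sum_tg(t)\le C\sum_j\max_iv_{ij}^2\le C\zeta\nu^2.\tag{5.5}$$
Let $\pi(t)=\sum_{j\text{ pilot}}\psi(t+\beta_j)$. Given the labels, the pilot score of row $i$ has mean $\pi(\alpha_i)$ and variance $\pi'(\alpha_i)$. Its cumulant generating function is $z\mapsto\int_{\alpha_i}^{\alpha_i+z}\pi$. Call $t$ *good* if $\pi'(t)\ge k$.

First consider the $t$ that are not good. If $\sum_jv(t+\beta_j)\ge2k^2$, Chebyshev's inequality shows that $t$ fails to be good with probability at most $2/k$. Otherwise, $g(\alpha_i)\le Ck^2\max_jv_{ij}$ for all $i\in R_t$. These $t$ thus contribute at most $C(1/k+k^2\zeta)\nu^2$ in mean.

Now fix the labels and a good $t$. Let $E_t$ be the set of rows with pilot score in $[\pi(t-1),\pi(t+2)]$. For $i\in R_t$, Chebyshev's inequality gives $\mathbb P(i\notin E_t)\le C/k$. So the rows in the sets $R_t\setminus E_t$ contribute at most $C\nu^2/k$ in mean.

If $\alpha_i\ge t+3$, Chernoff's bound gives
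$$\mathbb P(i\in E_t)\le\exp\Big(-\int_{t+2}^{\alpha_i}\big(\pi(z)-\pi(t+2)\big)\,dz\Big)\le\exp\big(-e^{-3}k(\alpha_i-t-3)\big).$$
The case $\alpha_i\le t-2$ is the same, using the upper tail. As $e^{-3}k\ge3$, every row satisfies $\mathbb P(i\in E_t)\le Ce^{-3|\alpha_i-t|}$. Therefore
$$\mathbb E\sum_{t\text{ good}}g(t)|E_t|\le C\sum_ig(\alpha_i)\sum_te^{-|\alpha_i-t|}\le C\nu^2.\tag{5.6}$$

The rows of $E_t$ are consecutive in each of the $k$ sorted lists, so they meet at most $|E_t|/k+2k$ strips. If a strip has $N$ rows in $R_t$, each of them has $\Lambda_i\ge(N-1)/3$. Their values of $\min(1,1/\Lambda_i)$ thus sum to at most $6$. The rows in the sets $R_t\cap E_t$ therefore contribute at most $C\sum_{t\text{ good}}g(t)(|E_t|/k+2k)$. Now apply (5.5) and (5.6). ∎

## 6. Proof of the power theorems

It suffices to argue along subsequences on which $\theta^2\nu$, $\kappa$ and every $\sigma_\ell/\nu^\ell$ converge. Put
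$$\omega_\ell=\lim\sigma_\ell/\nu^\ell,\qquad c_\ell=\tau_\ell\lim(\theta^2\nu)^\ell .$$
Then $\omega_\ell>0$ by (A), and $\mu_\ell\to c_\ell\omega_\ell$. Let $Z=(Z_2,Z_3,\dots)$ have independent $N(0,\omega_\ell^2)$ coordinates. Constants may now depend on the fixed graphs under discussion.

Put $u_{ij}=v_{ij}/\nu$ and $b_i=(\sum_ju_{ij}^2)^{1/2}$. Then $\sum_ib_i^2=1$ and $b_i^2\le\zeta$, and the same holds for the column norms. Also $\nu\to\infty$.

**Lemma 6.1 (Graph sums).** *Fix a bipartite multigraph with all degrees at least two. Sum the product of $u_{ij}$ over its edges, over all assignments of rows and columns to its vertices. The sum is at most $1$. It is at most $\sqrt\zeta$ if some degree exceeds two and $\zeta\le1$.*

*Proof.* For a column vertex with neighbors $i_1,\dots,i_h$, where $h\ge2$, Hölder's inequality gives $\sum_j\prod_tu_{i_tj}\le\prod_tb_{i_t}$. After the column vertices are summed, a row vertex of degree $h$ contributes $\sum_ib_i^h\le\zeta^{(h-2)/2}$. If the large degree is at a column vertex, exchange the roles of rows and columns. ∎

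Identify a set $\Gamma$ of cells with a bipartite graph, and let $w_\Gamma$ and $v_\Gamma$ be the products of $w_{ij}$ and $v_{ij}$ over $\Gamma$. The $w_\Gamma$ form an orthogonal basis of $L^2(\mathbb P_0)$, with $\mathbb E_0w_\Gamma^2=v_\Gamma$.

For a finitely supported sequence $\mathbf r=(r_2,r_3,\dots)$ of nonnegative integers, let $h(\mathbf r)=\sum_\ell\ell r_\ell$ and
$$X_{\mathbf r}=\nu^{-h(\mathbf r)}\sum_\Gamma w_\Gamma .$$
Here $\Gamma$ ranges over vertex-disjoint unions of cycles with $r_\ell$ cycles of length $2\ell$. Write $X_\ell$ for the case of one cycle of length $2\ell$, and $X=(X_2,X_3,\dots)$. Define Hermite polynomials by
$$\sum_{\mathbf r}\mathrm{He}_{\mathbf r}(x)\prod_\ell z_\ell^{r_\ell}=\exp\sum_\ell\big(z_\ell x_\ell-z_\ell^2\omega_\ell^2/2\big).$$

**Lemma 6.2 (Cycles).** *Under $\mathbb P_0$, the joint moments of the $X_{\mathbf r}$ converge to those of the $\mathrm{He}_{\mathbf r}(Z)$. In particular, $X_{\mathbf r}-\mathrm{He}_{\mathbf r}(X)\to0$ in $L^2$.*

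*Proof.* Expand a product of $X_{\mathbf r}$'s as a sum over tuples $(\Gamma_1,\dots,\Gamma_N)$, and let $\Gamma$ be their union. A term has mean zero unless every cell of $\Gamma$ is covered at least twice. In that case its mean has absolute value at most
$$\nu^{|\Gamma|-\sum_a|\Gamma_a|/2}\prod_{(i,j)\in\Gamma}u_{ij}.$$
Each union arises from boundedly many tuples. By Lemma 6.1 and $\nu\to\infty$, we may discard all tuples except those in which $\Gamma$ is 2-regular and every cell is covered exactly twice.

In the remaining tuples, the cycles are matched in identical pairs, and the two members of a pair come from different factors. By Lemma 6.1 again, dropping the requirement that vertices be distinct changes the sum by $o(1)$. Each matched pair of length $2\ell$ then contributes $\omega_\ell^2+o(1)$. This is the diagram formula for products of Hermite polynomials [Janson (1997), Chapter 3]. The last assertion follows by expanding the square. ∎

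Fix a union of cycles of type $\mathbf r\ne0$, with row vertices $1,\dots,h$. Let $e_t$ be the pair of column vertices adjacent to row vertex $t$, and let $a_{\mathbf r}=\prod_\ell r_\ell!\,(2\ell)^{r_\ell}$. Define
$$Y_{\mathbf r}=\frac1{a_{\mathbf r}\nu^h}\sum_{I_1,\dots,I_h\text{ distinct}}\ \sum_\varphi\ \prod_{t=1}^hH_{I_t}(\varphi e_t),$$
where $\varphi$ ranges over injections of the column vertices into the non-pilot columns. For a single cycle, $Y_\ell=T_\ell/\nu^\ell$. By Lemma 5.1(1), $\mathbb E_0[Y_{\mathbf r}\mid\mathcal G]=0$.

**Lemma 6.3 (Replacement).** *For $\mathbf r\ne0$, we have $Y_{\mathbf r}-X_{\mathbf r}\to0$ in $L^2(\mathbb P_0)$. Hence $\mathbb E_0[X_{\mathbf r}\mid\mathcal G]\to0$ in $L^2(\mathbb P_0)$.*

*Proof.* By orthogonality and Lemma 6.1, the terms of $X_{\mathbf r}$ that use a pilot column have total mean square $O(1/k)$. Remove them, and condition on the labels and pilot entries. Summing over columns as in Lemma 6.1, the terms with two rows in one strip have mean square at most
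$$C\sum_I\sum_{i,l\in I}b_i^2b_l^2\le Ck\zeta .$$
What remains is $Y_{\mathbf r}$ with every $H_I$ replaced by $H_I^\circ$.

We undo this replacement one position at a time. The $t$th difference has $H-H^\circ$ in position $t$, and $H$ or $H^\circ$ in each other position. These vectors are centered, and different strips are independent. So summands belonging to different sets of strips are orthogonal. It is therefore enough, up to a factor $h!$, to add the mean squares over ordered tuples of strips.

For one tuple, the mean square is a quadratic form in the tensor product of $h$ covariance matrices. By Lemma 5.1(2), it can only increase if we replace the covariance in each position $s\ne t$ by $\operatorname{diag}(D_{I_s})$. The pairs $\varphi e_s$ with $s\ne t$ determine $\varphi e_t$, since it consists of the two columns that they cover only once. Thus only diagonal entries of the covariance in position $t$ occur. The mean square of the $t$th difference is at most
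$$\frac C{\nu^{2h}}\sum_{I_1,\dots,I_h}\sum_\varphi\mathbb E\big[(H_{I_t}-H^\circ_{I_t})(\varphi e_t)^2\big]\prod_{s\ne t}D_{I_s}(\varphi e_s).$$

By Lemma 5.1(3), this is bounded by a constant times two graph sums, each with one factor $u_{ij}$ replaced by $\eta_{ij}u_{ij}$. The argument of Lemma 6.1 bounds each by
$$\sum_ib_i\Big(\sum_j\eta_{ij}^2u_{ij}^2\Big)^{1/2}\le\Big(2\sum_{i,j}\eta_{ij}u_{ij}^2\Big)^{1/2}.$$
The mean of the right side tends to zero by Lemma 5.2. ∎

So far we have worked under $\mathbb P_0$. The alternative need not be contiguous to $\mathbb P_0$, but its restriction to a small enough part of the matrix is. The next two lemmas show that this suffices.

**Lemma 6.4 (Second moment).** *Let $S$ be a set of cells, let $L_S$ be the likelihood ratio of the entries in $S$, and let $\mathbf V_S$ be $\mathbf V$ with the other entries set to zero. If $4\theta^2\|\mathbf V_S\|<1$, then*
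$$\mathbb E_0L_S^2\le\exp\frac{8\theta^4\|\mathbf V_S\|_F^2}{1-16\theta^4\|\mathbf V_S\|^2}.$$

*Proof.* We have $L_S=\mathbb E_{x,y}\prod_S(1+\theta\xi(x_i,y_j)w_{ij})$. Take an independent copy $(x',y')$ of the traits, and put $\Xi_{ij}=\xi(x_i,y_j)\xi(x_i',y_j')$. Then
$$\mathbb E_0L_S^2=\mathbb E\prod_S(1+\theta^2v_{ij}\Xi_{ij})\le\mathbb E\exp\Big(\theta^2\sum_Sv_{ij}\Xi_{ij}\Big).$$
Given the column traits, the exponent is a sum of independent centered row terms, and the same holds with rows and columns exchanged. Symmetrizing twice bounds the right side by $\mathbb E\exp(\varepsilon^{\mathrm T}\mathbf M\varepsilon')$. Here $\varepsilon,\varepsilon'$ are independent vectors of uniform signs, and $M_{ij}=4\theta^2(\mathbf V_S)_{ij}\Xi_{ij}$.

Since $\cosh t\le e^{t^2/2}$, we may replace both sign vectors by standard normal vectors. This gives the bound $\mathbb E\det(\mathbf I-\mathbf M\mathbf M^{\mathrm T})^{-1/2}$. Finally, $|M_{ij}|\le4\theta^2(\mathbf V_S)_{ij}$, which bounds both norms of $\mathbf M$, and $-\log(1-t)\le t/(1-t)$. ∎

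Call a random variable *$h$-local* if it is a sum of terms of the following kind. For some fixed set of at most $h$ label values, the term depends only on the labels, the pilot entries, and the rows carrying one of those values.

**Lemma 6.5 (Transfer).** *Fix $h$. If $U$ is $h$-local and $\mathbb E_0|U|\to0$, then $U\to0$ in $\mathbb P_\theta$-probability.*

*Proof.* Divide the $k$ label values into $N$ groups of nearly equal size, where $N$ is a large constant. For a set $J$ of groups, let $\mathcal F_J$ be generated by the labels, the pilot entries, and the rows with labels in these groups.

Under $\mathbb P_0$, the $N$ groups of rows are independent given $\mathcal F_\emptyset$. The Hoeffding decomposition of $U$ over these groups has no terms of order greater than $h$. Thus
$$U=\sum_{|J|\le h}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E_0[U\mid\mathcal F_{J'}].$$
There are boundedly many terms, and each tends to zero in $L^1(\mathbb P_0)$. It remains to prove contiguity on $\mathcal F_J$ for $|J|\le h$.

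Let $S$ be the set of cells revealed by $\mathcal F_J$. It depends only on the labels, which are independent of $\mathbf A$. The sum of $b_i^2$ over the revealed rows has mean at most $h/N+o(1)$ and variance at most $\zeta$. The corresponding sum for the pilot columns has mean $1/k$. Hence $\|\mathbf V_S\|_F^2\le2h\nu^2/N$ with probability tending to one.

Since $\theta^2\nu$ is bounded, Lemma 6.4 gives $\mathbb E_0L_S^2\le2$ for such labels, once $N$ is large enough. So $\mathbb P_\theta(E)\le(2\mathbb P_0(E))^{1/2}+o(1)$ for all $E\in\mathcal F_J$. ∎

**Proof of Theorem 3.3.** Expanding the likelihood ratio gives
$$L_\theta=\sum_\Gamma\theta^{|\Gamma|}t(\Gamma)w_\Gamma,\qquad t(\Gamma)=\mathbb E\prod_{(i,j)\in\Gamma}\xi(x_i,y_j).\tag{6.1}$$
Here $|t(\Gamma)|\le1$, and $t(\Gamma)=0$ if $\Gamma$ has a vertex of degree one. For a disjoint union of cycles of type $\mathbf r$, we have $t(\Gamma)=\prod_\ell\tau_\ell^{r_\ell}$.

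Let $L^{\le D}$ be the part of (6.1) with $|\Gamma|\le D$. By orthogonality and Lemma 6.1, graphs with a vertex of degree greater than two are negligible in it. Thus, in $L^2(\mathbb P_0)$,
$$L^{\le D}=\sum_{2h(\mathbf r)\le D}\Big(\prod_\ell c_\ell^{r_\ell}\Big)X_{\mathbf r}+o(1).\tag{6.2}$$

Let $g$ be a monomial in the variables with indices $2,\dots,d$. Then $g(X)$ has bounded degree in the entries, so $\mathbb E_\theta g(X)=\mathbb E_0[L^{\le D}g(X)]$ for a large fixed $D$. By (6.2), Lemma 6.2 and the orthogonality of Hermite polynomials,
$$\mathbb E_\theta g(X)\to\mathbb E\Big[g(Z)\exp\sum_{\ell\le d}(c_\ell Z_\ell-c_\ell^2\omega_\ell^2/2)\Big]=\mathbb E\,g\big((Z_\ell+c_\ell\omega_\ell^2)_\ell\big).$$
Under $\mathbb P_\theta$, the $X_\ell/\omega_\ell$ are therefore asymptotically independent normal variables, with means $c_\ell\omega_\ell$ and variance one. The difference $Y_\ell-X_\ell$ is $\ell$-local. By Lemmas 6.3 and 6.5, it tends to zero in $\mathbb P_\theta$-probability. This proves (1).

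For (2), expand $g$ in the $\mathrm{He}_{\mathbf r}$. Its constant term is $\mathbb Eg(Z)$. By Lemmas 6.2 and 6.3, both
$$\mathbb E_0[g(X)\mid\mathcal G]-\mathbb Eg(Z)\qquad\text{and}\qquad\mathbb E_0[(Y_\ell-X_\ell)^2\mid\mathcal G]$$
tend to zero in $L^1(\mathbb P_0)$. Both are $h$-local for some fixed $h$, because the shuffle average of a function of a few strips depends only on those strips. By Lemma 6.5, both tend to zero in $\mathbb P_\theta$-probability. The method of moments, applied along almost surely convergent subsequences, gives (2).

Given the data and labels, the Monte Carlo $p$-value differs from the shuffle tail probability by $O_P(B^{-1/2})$. The power formulas now follow from (1) and (2), since $S_d=\sum_{\ell\le d}\mu_\ell T_\ell/\sigma_\ell$. ∎

**Proof of Theorem 3.4.** The stated sufficient condition follows from Lemma 6.4, applied to all cells with $\theta/\rho$ in place of $\theta$ and $\rho$ close to one.

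By orthogonality in (6.1),
$$\mathbb E_0(L_\theta-L^{\le D})^2\le K\rho^{2D}.\tag{6.3}$$
Together with (6.2) and Lemma 6.3, this proves (2).

Keep only the disjoint unions of cycles in the expansion of $\mathbb E_0L^2_{\theta/\rho}$, and pass to the limit. This gives
$$\sum_\ell\rho^{-4\ell}c_\ell^2\omega_\ell^2\le\log K .$$
The lower bound in (3.2) then forces $\lim\kappa\le\rho^2$. The upper bound in (3.2) and dominated convergence give $\delta_\infty^2\to\delta^2:=\sum_\ell c_\ell^2\omega_\ell^2$. The bound on $\delta_\infty^2-\delta_d^2$ follows.

By (6.2), (6.3) and Lemma 6.2, $L_\theta$ converges in distribution under $\mathbb P_0$ to
$$L_\infty=\exp\Big(\sum_\ell c_\ell Z_\ell-\delta^2/2\Big).$$
Any test of level $\gamma$ has power at most $\mathbb E_0(L_\theta-y)_++y\gamma$, for every $y>0$. Take $y=\exp(\delta z_\gamma-\delta^2/2)$. Since $L_\theta$ is bounded in $L^2$, this bound converges to $\Phi(\delta-z_\gamma)$. This proves (1).

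Finally, the proof of Theorem 3.3(2) also gives that convergence in $\mathbb P_0$-probability. The null law of the statistics given the labels and margins is an average of their laws given $\mathcal G$, so it has the same normal limit. As $L_\theta$ is bounded in $L^2$, this convergence holds in $\mathbb P_\theta$-probability as well. This proves (3). ∎

**Proof of Corollary 4.1.** For two guilds, $\tau_\ell=1$. Also, $t(\Gamma)$ is one if all degrees of $\Gamma$ are even, and zero otherwise. A graph with even degrees is an edge-disjoint union of cycles, so
$$\mathbb E_0L_\theta^2\le\prod_{\text{cycles }\Gamma}\big(1+\theta^{2|\Gamma|}v_\Gamma\big)\le\exp(\delta_\infty^2).$$
Pass to a subsequence on which $\kappa=\theta^2\|\mathbf V\|$ converges. If the limit is below one, this bound at $\theta/\rho$ and (3.2) verify the hypothesis of Theorem 3.4. Summing the series gives the formula for $\delta_\infty$. If the limit is at least one, then $\liminf\delta_d^2\ge\sum_{\ell=2}^d1/(2\ell)$, which diverges with $d$. In both cases Theorem 3.3 completes the proof. ∎

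## 7. Proof for co-occurrence statistics

Here we prove Theorem 4.2. We show that $F$ is essentially a linear statistic, and that this linear statistic is essentially determined by strip sums. Multiply $F$ by $n/m$ in case 1 and by $1/(mn)$ in case 2.

*Step 1: Linearization.* Let $\partial_{ij}F$ be the change in $F$ when $a_{ij}$ goes from 0 to 1. In case 1, put $f'_{il}=f'((s_{il}-\bar s)/n)$, and let $\overline{f'}$ be its average over pairs. The mean value theorem gives, uniformly,
$$\partial_{ij}F=\frac1m\sum_{l\ne i}a_{lj}\big(f'_{il}-\overline{f'}\big)+o(1).$$
Put $g(x,x')=n^{-1}\sum_j\psi(x+\beta_j)\psi(x'+\beta_j)$ and $\bar g=\mathbb E_0\bar s/n$. By the law of large numbers and the continuity of $f'$,
$$\max_{i,j}\mathbb E_0\big(\partial_{ij}F-M(\alpha_i,\beta_j)\big)^2\to0,\tag{7.1}$$
where
$$M(x,y)=\frac1m\sum_l\psi(\alpha_l+y)\big(f'(g(x,\alpha_l)-\bar g)-\mathbb E_0\overline{f'}\big).$$

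In case 2, the score counts the $2\times2$ submatrices that are permutation matrices, which we call checkerboards. Then (7.1) holds with
$$M(x,y)=\frac1{mn}\sum_{l,j}\Big[\big(1-\psi(\alpha_l+y)\big)\big(1-\psi(x+\beta_j)\big)P_{lj}-\psi(\alpha_l+y)\psi(x+\beta_j)(1-P_{lj})\Big].$$

In both cases, the Efron–Stein inequality and (7.1) give
$$F=\mathbb E_0F+F_1+o_P(\sqrt{mn}),\qquad F_1=\sum_{i,j}M(\alpha_i,\beta_j)w_{ij}.\tag{7.2}$$

The functions $M$ are uniformly bounded and equicontinuous. Moreover, on bounded sets, the mixed difference
$$M(x,y)-M(x,y')-M(x',y)+M(x',y')$$
is bounded away from zero when $x-x'$ and $y-y'$ are. In case 1, it is an average of products of an increment of $\psi$ and an increment of $f'$, and both functions are strictly increasing. In case 2, it is an average of products of two increments of $\psi$ with $2P_{lj}-1$, which is negative and bounded away from zero.

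*Step 2: Anti-concentration.* By (B), for some $c>0$ there are at least $cm$ disjoint pairs of rows whose parameters differ by at least $c$, and at least $cn$ such pairs of columns. They define disjoint $2\times2$ tiles. With probability tending to one, a positive fraction of these tiles are checkerboards.

Condition on everything except the orientations of these checkerboards. This fixes the margins. The orientations are independent fair coins, and each changes $F_1$ by a mixed difference of $M$.

The Littlewood–Offord bound of Erdős (1945) states that a sum of $N$ independent uniform signs, with coefficients at least one in absolute value, lies in a given interval of length $b$ with probability $O((1+b)/\sqrt N)$. With (7.2), it follows that for every function $c(\mathbf p,\mathbf q)$ and every $\epsilon>0$,
$$\mathbb P_0\big(|F-c(\mathbf p,\mathbf q)|\le\epsilon\sqrt{mn}\big)\le C\epsilon+o(1).\tag{7.3}$$

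*Step 3: Reduction to strip sums.* For this step only, use no labels or pilot columns, and form strips of $k$ consecutive rows in the order of the true $\alpha_i$. Let $\mathcal G^*$ be generated by the resulting orbit.

Lemma 5.1 and the column estimate in Lemma 5.2 are unchanged. All but at most $k$ rows have $\Lambda_i\ge c(k-1)$, so again $\sum_{i,j} v_{ij}^2\eta_{ij}=o(\nu^2)$. The proofs of Lemma 6.3 and Theorem 3.4(2) therefore apply, and give $\mathbb E_0[L_\theta\mid\mathcal G^*]\to1$ in $L^2$.

The ranges of $\alpha$ within the strips have a bounded sum, and $k=o(m)$. So all but $o(m)$ rows lie in strips of range $o(1)$. In the coefficients of $F_1$, replace each $\alpha_i$ by the smallest value in its strip. By equicontinuity, this changes $F_1$ by $o(\sqrt{mn})$ in $L^2$. The result is a function of the strip sums. Hence $F=F^*+o_P(\sqrt{mn})$ for some $\mathcal G^*$-measurable $F^*$.

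Let $\phi$ be the given test. Let $\phi^*$ reject when $F^*$ lies outside the same interval. By (7.3), $\phi-\phi^*\to0$ in $\mathbb P_0$-probability. Since $L_\theta$ is bounded in $L^2$,
$$\mathbb E_\theta\phi=\mathbb E_0\big[\mathbb E_0[L_\theta\mid\mathcal G^*]\,\phi^*\big]+o(1)=\mathbb E_0\phi+o(1).\qquad∎$$

## Appendix: Stronger interactions

Theorem 4.2 concerns signals below the detection threshold. Here we show that the Roberts–Stone test can also miss signals that are larger by a power of $n$.

Assume (B), with $m\asymp n$ and both even. Order the rows and columns by their parameters, and cut the matrix into consecutive $2\times2$ tiles. Draw $\mathbf A$ from $\mathbb P_0$, and draw independent uniform signs $x_r,y_c$ for the rows and columns of tiles. Independently with probability $\theta$, set each checkerboard tile $(r,c)$ to the orientation $x_ry_c$, where $+1$ denotes the identity matrix. Call the result $\mathbf A'$.

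In this model, species of similar prevalence displace each other according to habitat type, and the margins do not change. We no longer impose the bound on $\theta$ in (A).

**Theorem A.1 (Polynomial gap).** *Suppose that $\theta n^{1/2}\to\infty$ and $\theta n^{1/4}\to0$. Against $\mathbf A'$, the power of the Roberts–Stone test minus its size tends to zero. However, the fixed-margin test that rejects for large values of $\|\mathbf A'-\bar{\mathbf A}\|$, where $\bar{\mathbf A}$ is the average of $\Omega(\mathbf p,\mathbf q)$, has power tending to one.*

*Proof.* Write $\mathbf A'=\mathbf P+\mathbf W+\Delta$, where $\mathbf P=(P_{ij})$ and $\mathbf W=(w_{ij})$. Since $\mathbf W$ has independent, bounded, centered entries, $\mathbb E\|\mathbf W\|=O(\sqrt n)$ [Latała (2005)].

On tile $(r,c)$, the matrix $\Delta$ equals $x_ry_cJ_{rc}\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The $J_{rc}$ are independent indicators with means of order $\theta$. The nonzero singular values of $\Delta$ are therefore those of $2\mathbf J$. In particular, $\|\Delta\|\ge c\theta n$ with probability tending to one.

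On the other hand, $\mathbb E\|\mathbf A-\bar{\mathbf A}\|\le2\mathbb E\|\mathbf W\|$. So $\|\mathbf A-\bar{\mathbf A}\|$ and its conditional critical value are both $O_P(\sqrt n)$. This proves the second claim.

For the first claim, the Roberts–Stone statistic, normalized as in Section 7, is $\operatorname{tr}(\mathbf A\mathbf A^{\mathrm T})^2/(2mn)$ plus a function of the margins. By (7.3), it suffices to show that adding $\Delta$ changes this trace by $o_P(n^3)$.

Write $\|\cdot\|_4$ for the Schatten 4-norm. We have
$$\mathbb E\|\Delta\|_4^4=O(\theta^4n^4+\theta^2n^3+\theta n^2)=o(n^3),\qquad \|\mathbf W\|_4^4=O_P(n^3),\qquad \|\Delta\|_F=o_P(n).$$
Because $\mathbf P$ is monotone in both indices, the entries of $\mathbf P^{\mathrm T}\Delta$, $\Delta\mathbf P^{\mathrm T}$ and $\mathbf P^{\mathrm T}\Delta\mathbf P^{\mathrm T}$ are at most one in absolute value.

The change in the trace is a sum of traces of cyclic products of four factors from $\{\mathbf P,\mathbf W,\Delta\}$, each containing a $\Delta$. There are four cases.

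- If $\mathbf P$ does not occur, Hölder's inequality gives $o_P(n^3)$.
- If $\mathbf P$ occurs three times, the trace is $O(n^2)$.
- If $\mathbf P$ occurs once or twice and is adjacent to a $\Delta$, their product has Frobenius norm $O(n)$. The product of the other two factors has Frobenius norm $O_P(n^{7/4})$. The trace is thus $O_P(n^{11/4})$.
- Otherwise the cyclic order is $\mathbf P,\mathbf W,\Delta,\mathbf W$. The trace is then at most $\|\mathbf P\|_F\|\Delta\|_F\|\mathbf W\|^2=o_P(n^3)$. ∎

## References

Aizenman, M., Lebowitz, J. L. and Ruelle, D. (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.* **112**.

Andersen, E. B. (1973). A goodness of fit test for the Rasch model. *Psychometrika* **38**.

Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: The dense case. *Electron. J. Probab.* **23**.

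Banerjee, D. and Ma, Z. (2017). Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* **76**.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* **49**.

Connor, E. F. and Simberloff, D. (1979). The assembly of species communities: Chance or competition? *Ecology* **60**.

Diamond, J. M. and Gilpin, M. E. (1982). Examination of the "null" model of Connor and Simberloff for species co-occurrences on islands. *Oecologia* **52**.

El Alaoui, A. and Jordan, M. I. (2018). Detection limits in the high-dimensional spiked rectangular model. *Proc. COLT*.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51**.

Fu, W., Qin, Q. and Wang, G. (2026). Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

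Guionnet, A., Ko, J., Krzakala, F. and Zdeborová, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.* **111**.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

Jin, J., Ke, Z. T. and Luo, S. (2021). Optimal adaptivity of signed-polygon statistics for network testing. *Ann. Statist.* **49**.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* **133**.

Liu, C. and Meng, B. (2026). A complexity dichotomy for counting matrices with prescribed margins. arXiv:2612.34544.

Miller, J. W. and Harrison, M. T. (2013). Exact sampling and counting for fixed-margin matrices. *Ann. Statist.* **41** 1569–1592.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* **162**.

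Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**.

Pelican, A. and Graham, B. S. (2020). An optimal test for strategic interaction in social and economic network formation between heterogeneous agents. arXiv:2009.00212.

Roberts, A. and Stone, L. (1990). Island-sharing by archipelago species. *Oecologia* **83**.

Stone, L. and Roberts, A. (1990). The checkerboard score and species distributions. *Oecologia* **85**.

Strona, G., Nappo, D., Boccacci, F., Fattorini, S. and San-Miguel-Ayanz, J. (2014). A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals. *Nat. Commun.* **5**.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* **42**.

Verhelst, N. D. (2008). An efficient MCMC algorithm to sample binary matrices with fixed marginals. *Psychometrika* **73**.
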